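# Finite Termination and Worst-Case Length of the Polarity Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the polarity process of Khachiyan and Todd ever reaches the maximum-volume inscribed ellipsoid (MaxIE) exactly, and how long this can take. The process is known to converge linearly at an instance-dependent rate. We show that it terminates on every centrally symmetric convex body in $\mathbb R^n$. It finds the center within $2n^2\log R+1$ iterations, where $R$ is the ratio of outer to inner radius at the starting point. We then prove that this order is optimal. For large $n$ and $R\ge n^{16}$, we construct a symmetric polytope on which the first $\Omega(n^2\log R)$ ellipsoids all have relative volume at most $R^{-n/40}$. The lower bound also holds under exact line search, and under inexact subproblem solves with a tolerance independent of $R$. For general polytopes, we characterize termination by a linear system in the contact normals and show that the worst-case number of iterations for a fixed volume ratio is again $\Theta(n^2\log R)$.

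## 1 Introduction

A convex body $P\subset\mathbb R^n$, $n\ge2$, has a unique maximum-volume inscribed ellipsoid $\mathrm{MaxIE}(P)$ and a unique minimum-volume covering ellipsoid $\mathrm{MinCE}(P)$. The main computational case is a full-dimensional polytope
$$P=\{x\in\mathbb R^n: a_i^\top x\le 1,\ i\in[m]\}.\tag{1}$$
We write $\mathcal E^*=\mathrm{MaxIE}(P)$ and denote its center by $x^*$. An inscribed ellipsoid is *$\gamma$-maximal* if its volume is at least $\gamma\,\mathrm{Vol}(\mathcal E^*)$.

Khachiyan and Todd [9] proposed approaching $\mathcal E^*$ through a sequence of covering problems. For $x\in\operatorname{int}(P)$, set
$$\mathcal E^+(x):=x+\big(\mathrm{MinCE}((P-x)^\circ)\big)^\circ,\qquad v(x):=\log\mathrm{Vol}\big(\mathrm{MinCE}((P-x)^\circ)\big),$$
and let $\mathcal K(x)$ be the center of the inscribed ellipsoid $\mathcal E^+(x)$. Algorithm 1 states their iteration together with a line-search variant. The standard step is meant unless we say otherwise.

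> **Algorithm 1** The Polarity Process
>
> **Initialize** $x_0\in\operatorname{int}(P)$. **For** $k=0,1,2,\ldots$:
>
> 1. Compute $\mathcal E_{k+1}\leftarrow\mathcal E^+(x_k)$.
> 2. Take one of the following steps.
>    - *Standard step:* $x_{k+1}\leftarrow\mathcal K(x_k)$.
>    - *Line-search step:* $x_{k+1}\leftarrow$ a minimizer of $v$ on the affine hull of $x_k$ and $\mathcal K(x_k)$.

We say that $(P,x_0)$ has *radius ratio at most $R$* if $\bar B_2(x_0,r)\subseteq P\subseteq\bar B_2(x_0,Rr)$ for some $r>0$. K. Sun [13] introduced the potential $v$ and proved that, on a polytope, the gap $v(x_k)-v(x^*)$ contracts by some factor $q<1$ depending on $P$ and $x_0$. Hence a $\gamma$-maximal ellipsoid appears within
$$1+\left\lceil\frac{\log^+\!\big(n\log R/\log(1/\gamma)\big)}{\log(1/q)}\right\rceil\tag{2}$$
iterations. This estimate says nothing about $\gamma=1$, and it does not determine how much of the dependence on $n$ and $R$ is hidden in $q$.

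**Definition 1 (Termination).** The process *terminates* if $x_k=x^*$ for some $k$. In that case $\mathcal E_{k+1}=\mathcal E^*$.

We determine on which polytopes the process terminates, and how long it can run.

### 1.1 Related work

The closest work is [13]. Besides (2), it treats inexact MinCE solves, and it credits X. A. Sun with an earlier unpublished convergence proof and the fixed-point characterization of $x^*$. The polarity between the centers of the two extremal ellipsoids also appears in the theory of dual affine invariant points of Meyer, Schütt, and Werner [11]. Xie et al. [14] used a similar iteration for inscribed balls. Direct interior-point methods for MaxIE have polynomial worst-case bounds [2, 9]. We know of no earlier termination theorem for the polarity process, and no lower bound in terms of $n$ and $R$.

A polarity step maximizes log-volume minus a penalty on the displacement of the center (Lemma 1). Xiong and Freund [15] use a different center penalty to construct roundings. The step thus resembles a proximal step, and our termination results are in the spirit of finite convergence at sharp minima [5] and finite identification of exposed faces [4].

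Slow trajectories are known for interior-point methods. Powell [12] showed that Karmarkar's algorithm can be held near a finely discretized circle, and Allamigeon et al. [1] gave lower bounds for all self-concordant barriers. Prescribing the iterates as the orbit of a linear map and then fitting an instance around them is a device familiar from Mascarenhas's work on BFGS [10]. Here the difficulty is that the facets certifying one step must avoid the ellipsoids of all other steps.

### 1.2 Our contributions

- **Finite termination.** On every centrally symmetric body, the process reaches $x^*$ within $2n^2\log R+1$ iterations (Theorem 1). This covers three of the four test families in [13].

- **A termination criterion.** On a polytope, the process terminates from every start if and only if a linear system in the contact normals fixes the center (Theorem 2). A trajectory that does not terminate cannot converge superlinearly.

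- **A matching lower bound.** Our main result gives symmetric polytopes with $\mathcal O(n^2\log R)$ facets on which $\Omega(n^2\log R)$ iterations are needed just to exceed the volume ratio $R^{-n/40}$ (Theorem 3). It holds for both step rules. In particular, the factor $q$ in (2) can be $1-\mathcal O(1/(n^2\log R))$.

- **Persistence under inexact solves.** The lower bound for the standard step survives perturbations of the start and oracle errors, of a size depending only on $n$ (Theorem 4).

### 1.3 Notation and organization

We write $\mathcal E(z,Q)=\{y:(y-z)^\top Q(y-z)\le1\}$ and normalize its volume to $\det(Q)^{-1/2}$. Following [13], we set
$$\mathrm{MinCE}((P-x)^\circ)=\mathcal E(c(x),Q(x)),\qquad \tau(x)=c(x)^\top Q(x)c(x),\qquad\delta_v(x)=v(x)-v(x^*).$$
The symbols $\mathbb S^n$, $\Delta_m$, $\mathbf 1$, and $e_i$ denote the symmetric matrices, the probability simplex, an all-ones vector, and the standard basis vectors. The norm $\|\cdot\|$ is Euclidean, and $\bar B_2(x,r)$ is a closed Euclidean ball. The norm $\|\cdot\|_\infty$ is the maximum norm or the operator norm it induces. The support function of $P$ is $h_P$.

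Section 2 collects background. Section 3 treats termination and upper bounds, Section 4 proves the lower bound, and Section 5 extends it to inexact solves. Section 6 concludes.

## 2 Preliminaries

### 2.1 The polarity step and the potential

The process commutes with invertible affine maps, which change $v$ by an additive constant. If $x$ is interior to $\mathcal E=\mathcal E(z,Q)$, the volume-product formula for ellipsoids [13, Lemma 1] gives
$$\Phi_x(\mathcal E):=\log\mathrm{Vol}((\mathcal E-x)^\circ)=-\log\mathrm{Vol}(\mathcal E)-\tfrac{n+1}2\log\big(1-(x-z)^\top Q(x-z)\big).\tag{3}$$
The next lemma restates the basic identities of [13] for an arbitrary convex body.

**Lemma 1.** *Among inscribed ellipsoids with $x$ in their interior, $\mathcal E^+(x)$ is the unique minimizer of $\Phi_x$, and the minimum is $v(x)$. Moreover,*
$$v(\mathcal K(x))\le-\log\mathrm{Vol}(\mathcal E^+(x))\le v(x)-\tfrac{n+1}2\tau(x).\tag{4}$$
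*The unique minimizer of $v$ is $x^*$, with $v(x^*)=-\log\mathrm{Vol}(\mathcal E^*)$ and $\mathcal E^+(x^*)=\mathcal E^*$.*

*Proof.* The map $\mathcal E\mapsto(\mathcal E-x)^\circ$ is a bijection from these ellipsoids onto those covering $(P-x)^\circ$. This gives the first claim. Using $\mathcal E^+(x)$ as a competitor at its own center gives the first inequality in (4). Formula (3), applied to $\mathcal E(c(x),Q(x))$ at the origin, gives the second. Finally,
$$v(x)\ge-\log\mathrm{Vol}(\mathcal E^+(x))\ge-\log\mathrm{Vol}(\mathcal E^*)=\Phi_{x^*}(\mathcal E^*)\ge v(x^*).$$
Equality throughout forces $\mathcal E^+(x)$ to equal $\mathcal E^*$ and to be centered at $x$. ∎

**Lemma 2** ([13, Lemmas 2, 3, 10, Proposition 1, Theorem 1]). *Let $P$ be the polytope (1), and let $\hat a_i=(a_i,1)$. Then*
$$v(x)=\tfrac n2\log n+\max_{\lambda\in\Delta_m}\tfrac12\log\det\sum_i\frac{\lambda_i\,\hat a_i\hat a_i^\top}{(1-a_i^\top x)^2}.\tag{5}$$
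*The function $v$ is convex and differentiable, with $\nabla v=(n+1)c$. The map $\mathcal E^+$ is continuous, and $x_k\to x^*$ under the standard step from every start.*

On a polytope, $v$ is in fact strictly convex. By Cauchy–Binet, the determinant in (5) is a nonnegative combination of terms $\exp(-2\sum_{i\in J}\log(1-a_i^\top x))$, where $\{a_i\}_{i\in J}$ spans $\mathbb R^n$. Each exponent is strictly convex. Both log-sum-exp and an attained maximum preserve this property. Thus the line-search step is uniquely defined.

### 2.2 Optimality conditions and homogeneous coordinates

We use two classical results.

- **John's conditions** [7]. If the unit ball is the MinCE of a convex body, then the body contains unit vectors $u_i$ admitting convex weights $\lambda_i$ with
$$\sum_i\lambda_iu_i=0,\qquad\sum_i\lambda_iu_iu_i^\top=I/n.\tag{6}$$

- **Hoffman's bound** [6]. For each matrix $F$ there is $\Gamma>0$ such that $\operatorname{dist}(w,\{w':Fw'\le f\})\le\Gamma\|(Fw-f)_+\|$ for all $w$ and $f$, provided the polyhedron is nonempty.

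It will be convenient to place $P$ in a hyperplane $H=\{y\in\mathbb R^{n+1}:p^\top y=1\}$, writing $P=\{y\in H:\phi^\top y\ge0,\ \phi\in\mathcal F\}$ with $\mathcal F$ finite. Identify a point $a\in p^\perp$ of the polar space with the vector $\psi$ satisfying
$$\psi^\top y=1-a^\top(y-x)\quad\text{for all }y\in H.$$
The correspondence $(a,1)\mapsto\psi$ extends to a linear isomorphism, and it takes $(P-x)^\circ$ to $\operatorname{conv}\{\phi/\phi^\top x:\phi\in\mathcal F\}$. Khachiyan's lifted formulation of MinCE [8] therefore becomes
$$\max_{\mathcal Q\succ0}\ \log\det\mathcal Q\quad\text{s.t.}\quad\phi^\top\mathcal Q\phi\le(\phi^\top x)^2,\quad\phi\in\mathcal F.\tag{7}$$
A feasible $\mathcal Q$ is optimal if $\mathcal Q^{-1}$ is a nonnegative combination of the matrices $\phi\phi^\top$ of active constraints. The polar MinCE is then $\{\psi:\psi^\top x=1,\ \psi^\top\mathcal Q\psi\le1\}$, and
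$$\mathcal E^+(x)=\big\{y\in H:\ \psi^\top y\ge0\text{ whenever }\psi^\top x\ge\sqrt{\psi^\top\mathcal Q\psi}\big\}.\tag{8}$$

## 3 Finite termination of the polarity process

### 3.1 Centrally symmetric bodies

On a symmetric body, a small value of $\tau$ makes the next step exact.

**Proposition 1.** *If $P$ is a centrally symmetric convex body and $\tau(x)<n^{-2}$, then $\mathcal K(x)=x^*$.*

*Proof.* First consider vectors $u_i$ as in (6). For a unit vector $w$, put $t_i=u_i^\top w$ and $t=\max_it_i$. Then
$$0\le\sum_i\lambda_i(1+t_i)(t-t_i)=t-1/n.$$
Thus $\operatorname{conv}\{u_i\}$ contains the centered ball of radius $1/n$.

Let $\mathcal A$ be the set of points of $(P-x)^\circ$ on the boundary of its MinCE. By affine invariance, $\operatorname{conv}\mathcal A\supseteq\mathcal E(c(x),n^2Q(x))$. Since $\tau(x)<n^{-2}$, the origin is interior to $\operatorname{conv}\mathcal A$.

Translate so that $P=-P$, and hence $x^*=0$. Write $\mathcal E=\mathcal E^+(x)$. Each $a\in\mathcal A$ satisfies $h_P(a)\le1+a^\top x=h_{\mathcal E}(a)$. Therefore
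$$h_{\mathcal E}(-a)\le h_P(-a)=h_P(a)\le h_{\mathcal E}(a).$$
Since $h_{\mathcal E}(a)-h_{\mathcal E}(-a)=2a^\top\mathcal K(x)$, the linear function $a\mapsto a^\top\mathcal K(x)$ is nonnegative on $\operatorname{conv}\mathcal A$. That set is a neighborhood of the origin, so $\mathcal K(x)=0$. ∎

**Theorem 1.** *Let $P$ be a centrally symmetric convex body, let $\|\cdot\|_P$ be the norm with unit ball $P-x^*$, and put $\kappa=(1-\|x_0-x^*\|_P)^{-1}$. Under either step rule,*
$$x_k=x^*\quad\text{and}\quad\mathcal E_{k+1}=\mathrm{MaxIE}(P)\qquad\text{for all }k\ge\lfloor2n^2\log\kappa\rfloor+1.$$
*If the radius ratio is at most $R$, then $\kappa\le R$.*

*Proof.* The ellipsoid $x_0+\kappa^{-1}(\mathcal E^*-x^*)$ lies in $P$, so Lemma 1 gives $\delta_v(x_0)\le n\log\kappa$. Both rules satisfy $v(x_{k+1})\le v(\mathcal K(x_k))$. By (4), each iteration with $\tau(x_k)\ge n^{-2}$ lowers $v$ by at least $1/(2n)$. Hence $\tau(x_j)<n^{-2}$ for some $j\le2n^2\log\kappa$. Proposition 1 gives $\mathcal K(x_j)=x^*$, and Lemma 1 gives $x_k=x^*$ for all $k>j$.

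For the last claim, let $l$ be half the length of a chord of $P$ through $x^*$ and $x_0$. Then $l\le Rr$ and $l/\kappa\ge r$. ∎

### 3.2 A termination criterion for polytopes

Normalize the polytope (1) so that $\mathcal E^*$ is the unit ball, and define the polyhedral cones
$$\mathcal D:=\{(Z,z)\in\mathbb S^n\times\mathbb R^n:\ a_i^\top Za_i+2a_i^\top z\le0\text{ whenever }\|a_i\|=1\},$$
$$\mathcal C:=\{(Z,z)\in\mathcal D:\operatorname{tr}Z=0\}.$$
We say that $P$ has a *rigid center* if $z=0$ for every $(Z,z)\in\mathcal C$.

**Theorem 2.** *The polarity process on a polytope terminates from every start if and only if the center is rigid. Moreover, there is $\sigma>0$ such that every trajectory that does not terminate satisfies $\|x_{k+1}-x^*\|\ge\sigma\|x_k-x^*\|$ for all large $k$.*

*Proof.* Parameterize ellipsoids near the unit ball by
$$\mathcal E_w:=\mathcal E\big(z,(I+Z+zz^\top)^{-1}\big),\qquad w=(Z,z).$$
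For small $w$, the inclusion $\mathcal E_w\subseteq P$ reads $a_i^\top Za_i+2a_i^\top z\le1-\|a_i\|^2$ for all $i$, and so is equivalent to $w\in\mathcal D$. Applying (6) to $P^\circ$ shows that $\operatorname{tr}Z\le0$ on $\mathcal D$. Expanding (3) gives $\Phi_x(\mathcal E_w)=-\frac12\operatorname{tr}Z+f(x,w)$, where $f$ is smooth and
$$f(x,w)=\tfrac14\|Z\|_F^2+\tfrac n2\|z\|^2-(n+1)x^\top z+\tfrac{n+1}2\|x\|^2+\mathcal O(\|x\|^3+\|w\|^3).\tag{9}$$

**Identifying the face.** Let $w(x)$ be the parameter of $\mathcal E^+(x)$. By Lemma 2, $w(x)\to0$ as $x\to0$. Let $\bar w$ be the projection of $w=w(x)$ onto $\mathcal C$. Hoffman's bound gives $\|w-\bar w\|\le-\Gamma\operatorname{tr}Z$. Since $\nabla f(0,0)=0$, as $x\to0$ we have
$$0\le\Phi_x(\mathcal E_{\bar w})-\Phi_x(\mathcal E_w)\le\big(-\tfrac1{2\Gamma}+o(1)\big)\|w-\bar w\|.$$
Thus $w(x)\in\mathcal C$ for small $x$. In particular,
$$\mathcal K(x)\in\mathcal Z:=\{z:(Z,z)\in\mathcal C\text{ for some }Z\}.$$
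If the center is rigid, then $\mathcal K$ vanishes near $0$, and convergence implies termination.

**Bounding the next iterate from below.** Let $x\in\mathcal Z$ be small and nonzero. A second use of Hoffman's bound gives $(Z_x,x)\in\mathcal C$ with $\|Z_x\|_F\le\Gamma'\|x\|$. Use $t(Z_x,x)$ as a competitor, for a sufficiently small fixed $t>0$. By (9), there is $\zeta>0$, independent of $x$, such that
$$v(x)\le\big(\tfrac{n+1}2-\zeta\big)\|x\|^2.$$
At $w=w(x)$, the first two terms of (9) absorb the $\mathcal O(\|w\|^3)$ remainder. Hence
$$v(x)\ge\tfrac{n+1}2\|x\|^2-(n+1)\|x\|\,\|\mathcal K(x)\|-\mathcal O(\|x\|^3).$$
It follows that $\|\mathcal K(x)\|\ge\sigma\|x\|$ with $\sigma=\zeta/(2n+2)$. The iterates of any trajectory are eventually small and lie in $\mathcal Z$, which proves the last claim.

If the center is not rigid, choose a small nonzero $x_0\in\mathcal Z$. All iterates lie in $\{v\le v(x_0)\}$. This set shrinks to $\{0\}$ as $x_0\to0$, because $v$ is convex with a unique minimizer. By induction, every iterate belongs to $\mathcal Z\setminus\{0\}$. ∎

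On $\mathcal C$, every constraint with a positive John weight holds with equality. A polygon with five such constraints is therefore rigid, since a nonzero trigonometric polynomial of degree two has at most four zeros on the circle. A simplex is not rigid: its matrices $a_ia_i^\top$ are linearly independent, so the equations can be solved for every $z$.

### 3.3 A fixed volume ratio on a general polytope

To see that the lower bound below is also tight without symmetry, we need a stopping test. We do not optimize its dependence on $\gamma$.

**Proposition 2.** *Let $P$ be a polytope, let the radius ratio be at most $R$, and let $\gamma\in(0,1)$. Either step rule produces a $\gamma$-maximal ellipsoid within $\max\{128,4/\log(1/\gamma)\}\,n^2\log R+1$ iterations.*

*Proof.* Suppose $\tau(x)\le1/(64n^2)$. Normalize so that $x=0$ and $Q(0)=I$. Then $v(0)=0$, $\|c\|^2=\tau$, and $\|a_i\|\le2$. Let $\lambda$ be John weights for the vectors $u_i=a_i-c$.

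The function $\xi\mapsto\log\det\sum_i\lambda_ie^{\xi_i}\hat a_i\hat a_i^\top$ is convex by Cauchy–Binet. By (6), at $\xi=0$ it has value $-n\log n$ and gradient $(n+1)\lambda$. Its tangent inequality is Ball's determinant inequality [3]. Together with (5), and with $t=\|x^*\|$, it gives
$$0\le\frac{\delta_v(0)}{n+1}\le\sum_i\lambda_i\log(1-a_i^\top x^*)\le t\sqrt\tau-\frac{t^2}{2n(1+2t)}.$$
The last step uses $\log(1+s)\le s-s^2/(2+4t)$ for $-1<s\le2t$. Since $\sqrt\tau\le1/(8n)$, nonnegativity forces $t\le1/2$. Consequently,
$$\delta_v(0)\le(n+1)\big(t\sqrt\tau-t^2/(4n)\big)\le2n^2\tau.$$

By (4), $\mathcal E^+(x)$ is therefore $\gamma$-maximal whenever $n^2\tau(x)\le\min\{1/64,\frac12\log(1/\gamma)\}$. Any other iteration lowers $v$ by at least $\frac1n\min\{1/128,\frac14\log(1/\gamma)\}$. Finally, Lemma 1 gives $\delta_v(x_0)\le n\log R$. ∎

## 4 Worst-case iteration complexity

The upper bounds combine a total log-volume deficit of $n\log R$ with a gain of order $1/n$ per iteration. To match them, we make the ellipsoids an orbit of one linear map whose spectral radius is only $1+\mathcal O(n^{-2})$. The gain is then spread over almost all directions.

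### 4.1 One step inside a simplicial cone

On $\mathbb R^{n+1}$, define
$$D:=\mathbf 1\mathbf 1^\top-I,\qquad[\phi,\psi]:=\phi^\top D\psi,\qquad\mathcal L:=\{\phi:\mathbf 1^\top\phi\ge\|\phi\|\}.$$
Let $\mathbf 1^\top p=1$ and $\|p\|\le1/2$, and put $H=\{y:p^\top y=1\}$. The dual cone of $\mathcal L$ is generated by $\bar B_2(\mathbf 1,1)$. Its section by $H$ is the ellipsoid
$$\mathcal B:=\Big\{\frac{\mathbf 1+u}{1+p^\top u}:\|u\|\le1\Big\}.$$
Thus $\mathcal B$ contains the unit ball of $H$ centered at $\mathbf 1$, and $\|y\|_\infty\le4$ on $\mathcal B$. A functional $\phi$ is nonnegative on $\mathcal B$ exactly when $\phi\in\mathcal L$.

**Lemma 3.** *Let $P\subset H$ be a polytope with $\mathcal B\subseteq P\subseteq\mathbb R^{n+1}_+$. Then*
$$\mathcal E^+(\mathbf 1)=\mathcal B,\qquad\mathcal K(\mathbf 1)=\frac{\mathbf 1-p}{1-\|p\|^2},\qquad\nabla v(\mathbf 1)^\top w=-\mathbf 1^\top w\quad(w\in p^\perp).$$

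*Proof.* Describe $P$ by a finite set $\mathcal F$ containing every $e_i$. Since $\mathcal F\subset\mathcal L$, the matrix $\mathcal Q=I$ is feasible for (7) at $x=\mathbf 1$. The $e_i$ are active and $I=\sum_ie_ie_i^\top$, so it is optimal. Formula (8) gives $\mathcal E^+(\mathbf 1)=\mathcal B$. The polar MinCE has center $\psi=\mathbf 1/(n+1)$, and Lemma 2 gives the gradient.

The map $\phi\mapsto2[\phi,p]p/[p,p]-\phi$ preserves the form $[\cdot,\cdot]$ and fixes $p\in\operatorname{int}\mathcal L$. It therefore preserves $\mathcal L$. Its transpose acts on $H$ as the point reflection in $Dp/[p,p]$, so this point is the center of $\mathcal B$. ∎

### 4.2 A one-parameter group with rows in $\mathcal L$

Write $n+1=2d+N$ and $y=(y_+,y_-,y_0)\in\mathbb R^d\times\mathbb R^d\times\mathbb R^N$. Fix $\alpha>0$ and $b\in\mathbb R^N$ with
$$d\ge32,\qquad N\ge d,\qquad\alpha\le1/d,\qquad\mathbf 1^\top b=1,\qquad\beta:=\|b\|^2\le2/N.\tag{10}$$
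Define the linear functionals $\ell_\pm=\mathbf 1^\top y_\pm/d$ and $\ell_0=b^\top y_0$, and set
$$s_1=\frac{\ell_+-3\ell_-+2\ell_0}4,\qquad s_2=\frac{\ell_++\ell_--2\ell_0}{12},\qquad\eta_\pm=y_\pm-\ell_\pm\mathbf 1.$$
Then $(y_0,s_1,s_2,\eta_+,\eta_-)$ are linear coordinates, with $\eta_\pm\perp\mathbf 1$ and
$$y_\pm=(\ell_0\pm s_1+K_\pm s_2)\mathbf 1+\eta_\pm,\qquad K_+=9,\quad K_-=3.$$
Let $A$ be the matrix, in the coordinates $y$, of the linear system
$$\dot y_0=0,\quad\dot s_1=\ell_0+\alpha^2s_2,\quad\dot s_2=s_1,\quad\dot\eta_+=\rho\eta_++\omega\eta_-,\quad\dot\eta_-=-\omega\eta_+-\rho\eta_-,$$
where
$$\rho:=\frac{d-9/4-\alpha^2/12}{d-1},\qquad\omega:=\sqrt{\rho^2-\alpha^2}.$$
We have $\operatorname{tr}A=0$ and $A^3=\alpha^2A$. Consequently,
$$e^{tA}=I+\mathsf S(t)A+\mathsf C(t)A^2,\qquad\mathsf S(t):=\frac{\sinh\alpha t}\alpha,\quad\mathsf C(t):=\frac{\cosh\alpha t-1}{\alpha^2},$$
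and
$$\mathsf S^2=2\mathsf C+\alpha^2\mathsf C^2.\tag{11}$$

**Lemma 4.** *There is an absolute constant $d$ such that, under (10), every row of $e^{tA}$, $t\in\mathbb R$, lies in $\mathcal L$ and has sum at least $1/2$. Each of the first $2d$ rows $\phi_t$ satisfies*
$$\mathbf 1^\top\phi_t\ge\tfrac12+\mathsf C,\qquad[\phi_t,\phi_t]\ge c_0(\mathsf S^2+\mathsf C^2)\tag{12}$$
*for an absolute constant $c_0>0$.*

*Proof.* The last $N$ rows are standard basis vectors. Let $i$ be the $j$th index of the block $\pm$, and let $i'$ be the $j$th index of the block $\mp$. Write $K=K_\pm$. The $i$th row is $\phi_t=e_i+\mathsf S\psi_1+\mathsf C\psi_2$, where
$$\psi_1^\top y=\pm(\ell_0+\alpha^2s_2)+Ks_1\pm(\rho\eta_{\pm,j}+\omega\eta_{\mp,j}),$$
$$\psi_2^\top y=\pm\alpha^2s_1+K(\ell_0+\alpha^2s_2)+\alpha^2\eta_{\pm,j}.$$

**Row sums.** At $y=\mathbf 1$ we have $\ell_0=1$, while $s_1,s_2,\eta_\pm$ vanish. Hence
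$$\mathbf 1^\top\psi_1=\pm1,\qquad\mathbf 1^\top\psi_2=K.\tag{13}$$
By (11), $|\mathsf S|\le\sqrt{2\mathsf C}+\alpha\mathsf C\le\frac12+2\mathsf C$. Thus $\mathbf 1^\top\phi_t=1\pm\mathsf S+K\mathsf C\ge\frac12+\mathsf C$.

**The first-order term.** By the choice of $\rho$, the $i$th entry of $\psi_1$ is
$$\pm\Big(\frac{9/4+\alpha^2/12}d+\rho\Big(1-\frac1d\Big)\Big)=\pm1.$$
Therefore $[e_i,\psi_1]=0$ exactly. Also $[e_i,e_i]=0$.

**The remaining terms.** The coefficient vectors of $\ell_\pm$ and $\ell_0$ have norm $\mathcal O(d^{-1/2})$, and $\rho,\omega=1+\mathcal O(1/d)$. Up to errors of norm $\mathcal O(d^{-1/2})$, we thus have $\psi_1=\pm(e_i+e_{i'})$ and $\psi_2=0$. Together with the exact sums (13), this gives, up to errors $\mathcal O(d^{-1/2})$,
$$[e_i,\psi_2]=K,\qquad[\psi_1,\psi_1]=-1,\qquad[\psi_1,\psi_2]=\pm K,\qquad[\psi_2,\psi_2]=K^2.$$
Using (11) to eliminate the term linear in $\mathsf C$, we obtain
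$$[\phi_t,\phi_t]=(\mathsf S^2-\alpha^2\mathsf C^2)[e_i,\psi_2]+\mathsf S^2[\psi_1,\psi_1]+2\mathsf S\mathsf C[\psi_1,\psi_2]+\mathsf C^2[\psi_2,\psi_2].$$
This is a quadratic form in $(\mathsf S,\mathsf C)$ with coefficients independent of $t$. They are within $\mathcal O(d^{-1/2})$ of the coefficients of
$$(K-2)\mathsf S^2+(K\mathsf C\pm\mathsf S)^2,$$
which is positive definite for $K\in\{3,9\}$. A sufficiently large absolute $d$ gives (12), and hence $\phi_t\in\mathcal L$. ∎

We fix this value of $d$ from now on.

### 4.3 Matching the orbit with the iteration

**Proposition 3.** *There are absolute constants $n_0,C_1$ with the following property. For $n\ge n_0$ and either step rule, there exist a vector $p$, an invertible matrix $T$, and $\theta\in[n^{-2},C_1n^{-2}]$ such that:*

1. *$\mathbf 1^\top p=1$, $\|p\|\le1/2$, $p^\top T=p^\top$, and $|\det T|=e^{(n+1)\theta}$.*
2. *For every $k\in\mathbb Z$, the rows of $T^k$ lie in $\mathcal L$, and*
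$$T^k\mathbf 1\ge\tfrac12e^{k\theta}\mathbf 1,\qquad\|T^k\|_\infty\le C_1n^2e^{(k+|k|)\theta}.$$
*Up to positive factors, the last $N$ rows depend only on the parity of $k$.*
3. *For the standard step, $T\mathbf 1=(\mathbf 1-p)/(1-\|p\|^2)$. For the line-search step, $T\mathbf 1\in\operatorname{span}\{\mathbf 1,p\}$ and $\mathbf 1^\top T^{-1}\mathbf 1=n+1$.*

*Proof.* **The form of $p$ and $T$.** Define $p$ by $p^\top y=\ell_0-\alpha s_1+\alpha^2s_2$. Then $\mathbf 1^\top p=1$ and $p^\top A=-\alpha p^\top$. Explicitly, $p=(p_+\mathbf 1,p_-\mathbf 1,p_0b)$, where
$$p_+=\frac{-3\alpha+\alpha^2}{12d},\qquad p_-=\frac{9\alpha+\alpha^2}{12d},\qquad p_0=1-\frac\alpha2-\frac{\alpha^2}6.$$
For the standard step, take $b=\mathbf 1/N$ and $\Sigma=I$. For the line-search step, let $\Sigma$ fix $y_\pm$ and act on the last block by
$$y_0\mapsto\frac{2\,b^\top y_0}{1-\beta}(\mathbf 1-b)-y_0.$$
This reflection makes the iterates zigzag, which keeps the line-search step short.

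In both cases $\Sigma^2=I$ and $\Sigma$ preserves $\ell_0$. Hence $A\Sigma=\Sigma A=A$ and $p^\top\Sigma=p^\top$. For $h>0$, set $\theta=\alpha h$ and $T=e^\theta e^{hA}\Sigma$. Then $p^\top T=p^\top$, $|\det T|=e^{(n+1)\theta}$, and
$$T^k=e^{k\theta}\big(\Sigma^k+\mathsf S(kh)A+\mathsf C(kh)A^2\big).\tag{14}$$

The first $2d$ rows of $e^{-k\theta}T^k$ are those of $e^{khA}$. Each remaining row is supported on the last block, where it equals $e_j$ or
$$\phi=\frac{2(1-b_j)}{1-\beta}\,b-e_j.$$
Since $[b,b]=1-\beta$ and $[b,e_j]=1-b_j$, we have $[\phi,\phi]=0$. Also $\mathbf 1^\top\phi=(1+\beta-2b_j)/(1-\beta)\ge1/2$, because $|b_j|\le\sqrt\beta\le1/4$. With Lemma 4, this proves part 2 under (10), apart from the norm bound.

**The equations for part 3.** Put
$$g_\pm=\frac{p_0\beta-p_\pm}{1-p_0\beta}\quad\text{(standard)},\qquad g_\pm=\frac{2(\beta-p_\pm/p_0)}{1-\beta}\quad\text{(line search)},$$
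and let $\bar S=(g_+-3g_-)/4$ and $\bar C=(g_++g_-)/12$. Suppose that
$$\mathsf S(h)=\bar S,\qquad\mathsf C(h)=\bar C.\tag{15}$$
Then $\pm\mathsf S(h)+K_\pm\mathsf C(h)=g_\pm$. By (13) and (14), the vector $e^{-\theta}T\mathbf 1$ equals
$$\frac{\mathbf 1-p}{1-p_0\beta}\quad\text{(standard)},\qquad\frac{(1+\beta)\mathbf 1-2p/p_0}{1-\beta}\quad\text{(line search)}.$$
Since $p^\top T\mathbf 1=1$, this gives the assertions about $T\mathbf 1$.

If $\bar S>0$ and $1+\alpha^2\bar C>0$, then (15) has a solution $h>0$ exactly when
$$2\bar C+\alpha^2\bar C^2-\bar S^2=0.\tag{16}$$
In that case $e^\theta=1+\alpha\bar S+\alpha^2\bar C$. For the line-search step we also have
$$\mathbf 1^\top\Sigma\mathbf 1=n+1+\frac{2(N\beta-1)}{1-\beta},\qquad\mathbf 1^\top A\mathbf 1=0,\qquad\mathbf 1^\top A^2\mathbf 1=12d.$$
So the condition $\mathbf 1^\top T^{-1}\mathbf 1=n+1$ becomes
$$\frac{2(N\beta-1)}{1-\beta}+12d\,\bar C-(N+2d)(\alpha\bar S+\alpha^2\bar C)=0.\tag{17}$$

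**Solving the equations.** Substitute $u=1/N$, $\alpha=\lambda du$, and $\beta=u+\chi u^2$. Let $\nu=1$ and $\chi=0$ for the standard step, and let $\nu=2$ for line search. The quotients $g_\pm/u$ extend smoothly to $u=0$, where
$$\frac{g_+}u=\nu\Big(1+\frac\lambda4\Big),\qquad\frac{g_-}u=\nu\Big(1-\frac{3\lambda}4\Big),\qquad\frac{\bar S}u=\frac{\nu(5\lambda-4)}8,\qquad\frac{\bar C}u=\frac{\nu(4-\lambda)}{24}.$$
After division by $u$, the left sides of (16) and (17) are also smooth at $u=0$, with respective values
$$\frac{\nu(4-\lambda)}{12}\qquad\text{and}\qquad2\chi+d(4-\lambda)-\frac{\lambda d(5\lambda-4)}4.$$
The first has a simple zero at $\lambda=4$. The pair vanishes at $(\lambda,\chi)=(4,8d)$, with a nonsingular triangular Jacobian.

For all large $N$, the implicit function theorem now solves (16) in the standard case, and (16)–(17) in the line-search case. In the latter case $\chi\to8d$, so $1/N<\beta\le2/N$ and a vector $b$ with $\mathbf 1^\top b=1$ and $\|b\|^2=\beta$ exists. In both cases,
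$$\alpha\sim\frac{4d}N,\qquad\bar S\sim\frac{2\nu}N,\qquad\bar C=o(1/N),\qquad\theta\sim\frac{8\nu d}{N^2},\qquad\|p\|\to0.$$
Thus (10), the sign conditions preceding (16), and the bounds on $\theta$ and $p$ hold for large $n$.

Finally, $\|b\|_1\le\sqrt2$, so $\|A\|_\infty$ and $\|\Sigma\|_\infty$ are bounded by absolute constants. Both $|\mathsf S(kh)|$ and $\mathsf C(kh)$ are at most $\alpha^{-2}e^{|k|\theta}\le n^2e^{|k|\theta}$. The norm bound follows from (14). ∎

### 4.4 The lower bound

**Theorem 3.** *There are absolute constants $n_0$ and $c_1>0$ such that the following holds for $n\ge n_0$, $R\ge n^{16}$, and either step rule. There exist a centrally symmetric polytope $P\subset\mathbb R^n$ with $\mathcal O(n^2\log R)$ facets and a start $x_0$, with radius ratio at most $R$, such that*
$$\mathrm{Vol}(\mathcal E_{k+1})\le R^{-n/40}\,\mathrm{Vol}(\mathrm{MaxIE}(P))\qquad\text{for all }0\le k\le c_1n^2\log R.$$

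*Proof.* Take $p,T,\theta$ from Proposition 3 and work in the $n$-dimensional Euclidean space $H$. The map $T$ preserves $H$ and multiplies volumes in $H$ by $e^{(n+1)\theta}$. Set $L=\lfloor\log R/(20\theta)\rfloor$. For large $n$ we have $\theta\le1$ and $L\theta\ge\frac1{40}\log R$. Let $M$ be the least integer with
$$e^{M\theta}\ge16C_1n^2e^{5L\theta},$$
and define
$$P_0:=\{y\in H:T^{-k}y\ge0,\ 0\le k\le L\},\qquad o:=T^M\mathbf 1,\qquad P:=P_0\cap(2o-P_0).$$
The set $P$ is symmetric about $o$. By part 2 of Proposition 3, it is defined by at most $4d(L+1)+4N=\mathcal O(n^2\log R)$ inequalities.

**The orbit is inscribed.** Let $0\le j\le2L$, $0\le k\le L$, and $y\in\mathcal B$. The rows of $T^{j-k}$ lie in $\mathcal L$, so $T^{-k}T^jy\ge0$. Also,
$$T^{-k}(2o-T^jy)\ge\big(e^{(M-L)\theta}-4C_1n^2e^{4L\theta}\big)\mathbf 1\ge0.\tag{18}$$
Hence $T^j\mathcal B\subseteq P$ for $0\le j\le2L$.

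**The radius ratio.** Take $x_0=\mathbf 1$. Since $\mathcal B\subseteq P$, the unit ball of $H$ about $x_0$ lies in $P$. On the other hand, $P\subseteq\{0\le y\le2o\}$ and
$$\|o\|_\infty\le C_1n^2e^{2M\theta}=\mathcal O(n^6e^{10L\theta}).$$
For large $n$, the diameter of $P$ is therefore at most $n^8e^{10L\theta}\le R$.

**The process follows the orbit.** For $0\le k\le L$ we have $\mathcal B\subseteq T^{-k}P\subseteq\mathbb R_+^{n+1}$. Lemma 3 and affine invariance give
$$\mathcal E^+(T^k\mathbf 1)=T^k\mathcal B,\qquad\mathcal K(T^k\mathbf 1)=T^k\,\frac{\mathbf 1-p}{1-\|p\|^2}.$$
For the standard step, this shows that $x_k=T^k\mathbf 1$ for $k\le L$.

For the line-search step, suppose $x_{k-1}=T^{k-1}\mathbf 1$ with $1\le k\le L$. Since $p_+\ne p_-$, the search line is $T^{k-1}(H\cap\operatorname{span}\{\mathbf 1,p\})$. By part 3 of Proposition 3, it contains $T^k\mathbf 1$. This point differs from $x_{k-1}$ because the orbit is unbounded. By Lemma 3, the derivative of $v$ at $T^k\mathbf 1$ in the direction $T^k\mathbf 1-x_{k-1}$ is
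$$-\mathbf 1^\top(\mathbf 1-T^{-1}\mathbf 1)=0.$$
Strict convexity gives $x_k=T^k\mathbf 1$.

Under either rule, for $0\le k\le L$,
$$\frac{\mathrm{Vol}(\mathcal E_{k+1})}{\mathrm{Vol}(\mathcal E^*)}\le\frac{\mathrm{Vol}(T^k\mathcal B)}{\mathrm{Vol}(T^{2L}\mathcal B)}\le e^{-(n+1)L\theta}\le R^{-n/40}.$$
Since $L\ge n^2\log R/(40C_1)$, the theorem follows. ∎

**Corollary 1.** *For large $n$ and $R\ge n^{16}$, under either step rule, the worst-case number of iterations over instances of radius ratio at most $R$ is $\Theta(n^2\log R)$ for each of the following tasks:*

1. *terminating on a centrally symmetric convex body;*
2. *producing a $\gamma$-maximal ellipsoid of a polytope, for any fixed $\gamma\in(0,1)$.*

*On the standard-step instance of Theorem 3, any contraction factor $q$ for $\delta_v$ satisfies $1-q=\mathcal O(1/(n^2\log R))$.*

*Proof.* Combine Theorem 3 with Theorem 1 and Proposition 2. On the constructed instance, $v(x_k)=v(x_0)-k(n+1)\theta$ for $k\le L$. Hence $\delta_v(x_0)\ge L(n+1)\theta$ and $\delta_v(x_1)\ge(1-1/L)\delta_v(x_0)$. ∎

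## 5 Inexact polarity process

An inexact oracle of tolerance $\epsilon$, in the sense of [13, Definition 2], returns a feasible $\widehat{\mathcal Q}$ for (7) whose objective value is within $\epsilon$ of the optimum. The inexact process uses $\widehat{\mathcal Q}$ in (8) and moves to the center of the resulting ellipsoid. The tolerance is affine invariant.

The orbit in Theorem 3 was obtained by solving exact equations, so small errors might allow the iterates to leave it. We prevent this by adding facets that make $\mathcal E^+$ constant near each orbit point. Let $p,T,\theta$ be the standard-step data of Proposition 3.

**Lemma 5.** *There exist a finite set $\mathcal F_0\subset\partial\mathcal L$ containing every $e_i$ and a compact neighborhood $U$ of $\mathbf 1$ in $H$, both depending only on $n$, such that:*

1. *For $\phi\in\mathcal F_0$ and $k\in\mathbb Z$, we have $(T^k)^\top\phi\in\mathcal L$, $\phi^\top T^k\mathbf 1\ge\frac14e^{k\theta}$, and $\|\phi\|_1\le2$.*
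2. *If a polytope satisfies $\mathcal B\subseteq P\subseteq\{y\in H:\phi^\top y\ge0,\ \phi\in\mathcal F_0\}$, then for every $x\in U$ we have $\mathcal E^+(x)=\mathcal B$, and the optimizer of (7) is*
$$\mathcal Q_x=xx^\top-\frac{n\,x^\top D^{-1}x}{n+1}\,D.$$

*Proof.* Let $\mathcal V$ consist of all the $e_i$ together with small neighborhoods of $e_1$ and $e_2$ in $\partial\mathcal L$. For $|t|\ge h$, (12) shows that the first two rows of $e^{tA}/(1+\mathsf C(t))$ stay in a compact subset of $\operatorname{int}\mathcal L$. For all $t$, these matrices are uniformly bounded, and their first two rows have sum at least $1/2$. Hence part 1 holds on all of $\mathcal V$ if the neighborhoods are small enough.

The matrices $\phi\phi^\top$, $\phi\in\mathcal V$, lie in the hyperplane $D^\perp\subset\mathbb S^{n+1}$. We claim that $I$ is interior, relative to $D^\perp$, to the cone they generate. Otherwise, there is a nonzero $G\in D^\perp$ with $\operatorname{tr}G\le0$ and $\phi^\top G\phi\ge0$ on $\mathcal V$. Then $G$ has zero diagonal, and $e_1,e_2$ are local minimizers of $\phi^\top G\phi$ on $\partial\mathcal L$. Thus $Ge_i=\mu_iDe_i$ for $i=1,2$, and $\mu_1=G_{12}=\mu_2$.

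The matrix $G'=G-\mu_1D$ has zero diagonal, annihilates $e_1$ and $e_2$, and has a nonnegative quadratic form on $\mathcal V$. Since $[e_1,e_2]=1$, every small $\psi\perp e_1,e_2$ admits a small $t$ with $e_1+te_2+\psi\in\mathcal V$. Hence $\psi^\top G'\psi\ge0$, so $G'\succeq0$, and its zero diagonal forces $G'=0$. Then $G$ is a nonzero multiple of $D$, contradicting $G\in D^\perp$.

By Carathéodory's theorem, $I$ remains interior to the cone generated by some finite $\mathcal F_0\subset\mathcal V$, which we take to contain every $e_i$.

Put $\varsigma=x^\top D^{-1}x$. At $x=\mathbf 1$ we have $\varsigma=(n+1)/n$ and $\mathcal Q_x=I$. For nearby $x$, the matrix $\mathcal Q_x$ is positive definite. It satisfies the constraint in (7) for every $\phi\in\mathcal L$, with equality on $\partial\mathcal L$. The eigenvalues of $D^{-1}\mathcal Q_x$ are $\varsigma/(n+1)$, once, and $-n\varsigma/(n+1)$, $n$ times. Their reciprocals sum to zero, so $\mathcal Q_x^{-1}\in D^\perp$.

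For $x$ in a small neighborhood $U\subset\operatorname{int}\mathcal B$, the matrix $\mathcal Q_x^{-1}$ is therefore a nonnegative combination of the $\phi\phi^\top$, $\phi\in\mathcal F_0$. This proves optimality, and (8) gives $\mathcal E^+(x)=\mathcal B$. ∎

**Theorem 4.** *For every $n\ge n_0$ there exist $\epsilon_n,r_n>0$ with the following property. For every $R\ge n^{16}$, there is a centrally symmetric polytope with $\bar B_2(\bar x,1)\subseteq P\subseteq\bar B_2(\bar x,R)$ on which every run of the inexact process with tolerance at most $\epsilon_n$ and $\|x_0-\bar x\|\le r_n$ satisfies*
$$\mathrm{Vol}(\mathcal E_{k+1})\le2R^{-n/40}\,\mathrm{Vol}(\mathrm{MaxIE}(P))\qquad\text{for all }0\le k\le c_1n^2\log R.$$

*Proof.* Repeat the construction of Theorem 3 with $\bar x=\mathbf 1$ and
$$P_0=\{y\in H:\phi^\top T^{-k}y\ge0,\ \phi\in\mathcal F_0,\ 0\le k\le L\}.$$
By part 1 of Lemma 5, the orbit $T^j\mathcal B$ lies in $P_0$, and the lower bound in (18) becomes $\frac12e^{(M-L)\theta}-8C_1n^2e^{4L\theta}\ge0$. The inclusions and radius estimates are therefore unchanged. Part 2 of Lemma 5 applies to $T^{-k}P$ for $0\le k\le L$.

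Consider an oracle output $\widehat{\mathcal Q}$ for such a polytope at $x\in U$. Summing the constraints with the optimal multipliers gives $\operatorname{tr}(\mathcal Q_x^{-1}\widehat{\mathcal Q})\le n+1$. The eigenvalues $\mu_j$ of $\mathcal Q_x^{-1}\widehat{\mathcal Q}$ thus satisfy
$$\sum_j(\mu_j-1-\log\mu_j)\le\epsilon.$$
Hence $\widehat{\mathcal Q}\to\mathcal Q_x$ as $\epsilon\to0$, uniformly in $x\in U$ and in the polytope. The returned ellipsoid is continuous in $(x,\widehat{\mathcal Q})$, and it equals $\mathcal B$, with center $T\mathbf 1$, when $\widehat{\mathcal Q}=\mathcal Q_x$. So there is $\epsilon_n>0$ for which its center lies in $TU$ and its volume is at most $2\,\mathrm{Vol}(\mathcal B)$.

Choose $r_n$ so that $x_0\in U$. Induction gives $x_k\in T^kU$ and $\mathrm{Vol}(\mathcal E_{k+1})\le2\,\mathrm{Vol}(T^k\mathcal B)$ for $k\le L$. Comparison with $T^{2L}\mathcal B$ completes the proof. ∎

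## 6 Conclusion

With exact MinCE solves, the polarity process is a finite algorithm on centrally symmetric bodies. Among polytopes, it is finite from every start precisely when the center is rigid. Its worst-case length on symmetric bodies is $\Theta(n^2\log R)$, as is the worst-case time to reach a fixed volume ratio on general polytopes. Exact line search does not improve this order. The doubly logarithmic dependence on $R$ in (2) therefore cannot be made uniform over instances.

We have not optimized $n_0$, $c_1$, or the threshold $R\ge n^{16}$, and we have not estimated $\epsilon_n$. The worst case for bounded $R$, and for polytopes with $\mathcal O(n)$ facets, is not settled by our construction.
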